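# The Last Stage of Acceleration: Making Gradients Steady at Rate $1/K^6$

Claude

*Autonomous unpublished manuscript*

**Abstract.** FISTA converts a bound on the distance to a solution into a bound on the function value, and FISTA-G converts the latter into a bound on the squared gradient norm. Each stage gains a factor $1/K^2$. We ask whether further stages exist and show that the prox-grad setup has exactly one more. A new method reduces the squared change of the gradient mapping over one prox-grad step at rate $\mathcal O(1/K^2)$ relative to the initial squared gradient norm, and hence at rate $\mathcal O(1/K^6)$ after FISTA+FISTA-G. In this third stage, no fixed-step method improves on $\mathcal O(1/K)$. Among deterministic methods, $1/K^6$ is the optimal rate for differences of every order $r\ge2$, even though quadratics admit $\mathcal O(1/K^{4r})$.

## 1 Introduction

Acceleration for composite convex minimization is known to have two stages. Beck and Teboulle's FISTA [4] passes from the squared distance to the function value, and Lee, Park, and Ryu's FISTA-G [10] passes from the function value to the squared gradient norm. Together they attain the optimal rate $\mathcal O(1/K^4)$.

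These quantities are the first links of a chain. Along the gradient flow of a smooth convex $f$, the quantity $\frac12\|x-x_\star\|^2$ decreases with speed at least $f-f_\star$, and $f$ decreases with speed $\|\nabla f\|^2$. In turn, $\frac12\|\nabla f\|^2$ decreases with speed $\langle\nabla f,\nabla^2f\,\nabla f\rangle$. For quadratics the chain never ends, and every link is worth another factor $1/K^2$. The later links measure how *steady* the gradient is. They can be made small even when the objective is unbounded below.

In this work, we determine how far acceleration follows this chain in the prox-grad (composite) setup. There is a third stage, which gives the rate $\mathcal O(1/K^6)$. It cannot be carried out by prescribing momentum coefficients, and it is the last one.

### 1.1 Preliminaries and notations

We study
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x):=f(x)+g(x),\tag{P}
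$$
with $f$ convex and $L$-smooth and $g$ closed, convex, and proper. We do not assume that $F_\star=\inf F$ is finite or attained unless we say so. The prox-grad step and the gradient mapping are
$$
x^\oplus=Tx=\operatorname{Prox}_{g/L}\big(x-\tfrac1L\nabla f(x)\big),\qquad G(x)=L(x-x^\oplus).
$$
ISTA is the iteration of $T$. Define the *differences* $G_1=G$ and $G_{r+1}(x)=G_r(x)-G_r(x^\oplus)$, so that
$$
G_r(x)=L\sum_{i=0}^r(-1)^i\binom ri T^ix .
$$
If $g=0$, then $G_2(x)=\nabla f(x)-\nabla f(x-\frac1L\nabla f(x))$. Lemma 4 of the appendix shows
$$
\tfrac12\|G_2(x)\|^2\le\|G(x)\|^2-\|G(x^\oplus)\|^2.\tag{1}
$$
The right-hand side is the discrete form of the curvature along the gradient.

For $\lambda>0$, write $J_\lambda=\operatorname{Prox}_{\lambda F}$ and $A_\lambda=(I-J_\lambda)/\lambda$. Then $A_\lambda x\in\partial F(J_\lambda x)$. The maps $T$, $J_\lambda$, and $I-J_\lambda$ are nonexpansive.

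An *oracle call* evaluates $(f,\nabla f)$ once and $\operatorname{Prox}_{\lambda g}$ once, for any $\lambda>0$. The symbol $C$ denotes universal constants, and $C_r,c_r$ denote positive constants depending only on $r$. In proofs, we divide $F$ by $L$ and take $L=1$.

### 1.2 Prior works

Nesterov [14] posed the problem of making gradients small. Kim and Fessler's OGM-G [7] gave the optimal rate in the smooth setup, and FISTA-G [10] gave it in the prox-grad setup. Kim, Ozdaglar, Park, and Ryu [8] related the two stages by a duality. Grimmer, Jo, and Park [5] showed that OGM, OGM-G, and the Lemniscate method are the unique optimal fixed-step methods for the three passages among distance, function value, and gradient norm. These works end at the gradient norm.

Later links are used in linear algebra. For a symmetric system $Hx=b$, MinAres [12] minimizes $\|H(b-Hx)\|$, the appropriate residual when the system is inconsistent. For positive semidefinite $H$, this is $\|G_2\|$ up to scaling. For nonlinear problems, the limit of the first differences is used to detect infeasibility [3, 16]. We know of no accelerated rate for second differences. Summing (1) along ISTA gives
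$$
\min_{k<K}\|G_2(T^kx_0)\|^2\le\frac{2}{K}\|G(x_0)\|^2.\tag{2}
$$
Thus FISTA+FISTA-G followed by ISTA has rate $\mathcal O(1/K^5)$, the best we can extract from existing results.

Adaptive stepsizes were recently reported to improve on the silver rate of gradient descent without momentum [20]. Our separation concerns a different measure and holds against all fixed-step methods.

Several of our tools come from elsewhere. Geometrically growing regularization appears in [1, 9]. The distance estimate in Lemma 2 is a discrete version of the error bounds of Rulla [19] and Nochetto, Savaré, and Verdi [15]. Our main lower bound uses Nemirovsky's hard quadratics [13], the path construction of Hirsch, Papadimitriou, and Vavasis [6] (see [18] for a Euclidean version), imitation games [11, 2], and random periodic features in the spirit of [17].

### 1.3 Contribution

Our first contribution is the method FISTA-G2, which improves the rates on $\|G_2\|^2$ as follows.

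| Initial quantity | Last stage is ISTA | Last stage is FISTA-G2 |
|---|---|---|
| $\Vert G(x_0)\Vert^2$ | $1/K$ | $1/K^2$ |
| $L(F(x_0)-F_\star)$ | $1/K^3$ | $1/K^4$ |
| $L^2\Vert x_0-x_\star\Vert^2$ | $1/K^5$ | $1/K^6$ |

Our second contribution is a pair of lower bounds. In the first row, no method that depends continuously on its gradients has a better rate than ISTA (Theorem 2). In all three rows, the last column is the optimal deterministic rate on $\|G_r\|^2$ for every $r\ge2$ (Theorem 3).

## 2 Making gradients steady at rate $\mathcal O(1/K^6)$ in the prox-grad setup

This section states the method and its guarantee. The geometry behind them is developed in Section 3.

**Quadratic setup.** Let $g=0$, and let $f$ be a quadratic with Hessian $H$ and minimizer $x_\star$. Then $G_r(x)=L(H/L)^r(x-x_\star)$. FISTA+FISTA-G multiplies $x_0-x_\star$ by a polynomial $p(H)$ satisfying $\|Hp(H)\|\le CL/K^2$. Running it $r$ times therefore gives
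$$\|G_r\|^2\le C_rL^2\|x_0-x_\star\|^2/K^{4r}.$$
This argument uses commutativity, and Section 4 shows that its conclusion fails for (P).

### 2.1 Accelerated $\mathcal O(\|G(x_0)\|^2/K^2)$ rate with FISTA-G2

Let $\hat J_{\lambda,t}(x)$ be the result of $t$ rounds of FISTA applied to $F+\frac1{2\lambda}\|\cdot-x\|^2$. Each round has $\lceil4\sqrt{1+\lambda L}\rceil$ iterations. The first starts at $x$, and each later round restarts from the previous output.

The method (**FISTA-G2**) with $m\ge1$ levels has parameters
$$
\lambda_j=64^{m-j}/L,\qquad w_j=4^j+3\cdot2^j,\qquad t_j=7j+19.
$$
Set $p_0=x_0^\oplus$. For $j=0,\dots,m-1$, write $w=w_{j+1}$ and compute
$$
z_0=\hat J_{\lambda_j,t_j}(p_j),\qquad z_{i+1}=\hat J_{\lambda_{j+1},t_j}(z_i)\quad\text{for }i=0,\dots,16w .
$$
Then set $p_{j+1}=z_{lw}$, where $l\in\{0,\dots,15\}$ minimizes
$$
\|z_{lw}-z_{lw+1}\|^2-\|z_{(l+1)w}-z_{(l+1)w+1}\|^2 .
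$$
Finally, run $k=w_m/2$ steps of ISTA from $\hat y=\hat J_{\lambda_m,t_m}(p_m)$. The output $\hat x$ is the point among $\hat y,\dots,T^{k-2}\hat y$ that minimizes the right-hand side of (1).

Given a budget of $K$ oracle calls, we use the largest $m$ that fits, and return $x_0$ if none does. The method stores $\mathcal O(1)$ vectors and uses no function values.

**Theorem 1.** *Consider (P). With $K\ge1$ oracle calls, the output of FISTA-G2 satisfies*
$$
\tfrac12\|G_2(\hat x)\|^2\le\|G(\hat x)\|^2-\|G(\hat x^\oplus)\|^2\le\frac{C}{K^2}\|G(x_0)\|^2 .
$$
*The same bound holds in expectation if all $m+1$ selections are made uniformly at random. For $r\ge3$, changing the last selection gives $\|G_r(\hat x)\|^2\le C_r\|G(x_0)\|^2/K^2$.*

*Proof outline.* Let $D_j$ be the amount by which the squared subgradient norm drops over $w_j$ exact proximal steps of size $\lambda_j$, starting from $J_{\lambda_j}p_j$. Retracing most of this path with finer steps multiplies the drop by at most $1+3\cdot2^{-j}$. The method keeps the best of $16$ pieces, so up to small errors
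$$
D_{j+1}\le\tfrac1{16}(1+3\cdot2^{-j})D_j .
$$
Hence $D_m=\mathcal O(16^{-m})\|G(x_0)\|^2$. The final ISTA run has a comparable drop and about $4^m$ steps, so one of its steps has drop $\mathcal O(64^{-m})\|G(x_0)\|^2$. The total cost is $\mathcal O(8^m)$. ∎

Section B of the appendix contains the full proof.

### 2.2 Accelerated $\mathcal O(\|x_0-x_\star\|^2/K^6)$ rate with FISTA+FISTA-G+FISTA-G2

As in [10], a plus sign means that each method gets a budget of $K$ and starts from the output of the preceding one.

**Corollary 1.** *Consider (P) and fix $r\ge2$. If $F_\star$ is finite, FISTA-G+FISTA-G2 satisfies*
$$
\|G_r(\hat x)\|^2\le\frac{C_rL}{K^4}(F(x_0)-F_\star).
$$
*If $F$ has a minimizer $x_\star$, FISTA+FISTA-G+FISTA-G2 satisfies*
$$
\|G_r(\hat x)\|^2\le\frac{C_rL^2}{K^6}\|x_0-x_\star\|^2 .
$$

*Proof.* By [10, Theorem 1], FISTA-G ends with $\|G\|^2\le66L(F(x_0)-F_\star)/(K+2)^2$. By [10, Corollary 1], FISTA+FISTA-G ends with $\|G\|^2\le132L^2\|x_0-x_\star\|^2/(K+2)^4$. Apply Theorem 1 from these points. ∎

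## 3 Geometric structure of proximal polygons

A *proximal polygon* with step $\lambda$ and length $w$ consists of points $y_0,\dots,y_w$ and subgradients $u_i\in\partial F(y_i)$ with
$$
y_i=y_{i-1}-\lambda u_i\qquad\text{for }i=1,\dots,w.
$$
Equivalently, $y_i=J_\lambda y_{i-1}$. The norms $\|u_i\|$ are nonincreasing by Lemma 4(b). We call $D=\|u_0\|^2-\|u_w\|^2$ the *drop*.

### 3.1 Slopes near a polygon

The endpoint of a polygon with small drop lies far downhill. This forces $F$ to be steep at every point near the earlier vertices.

**Lemma 1.** *Let $0\le i<w$, $s=w-i$, and $v\in\partial F(x)$. With $d=\|x-y_i\|/(\lambda s)$,*
$$
\|v\|^2\ge\|u_w\|^2-2d\sqrt D-d^2 .
$$

*Proof.* Put
$$
\bar u=\frac{y_i-y_w}{\lambda s},\qquad p=\frac{x-y_i}{\lambda s},\qquad a=\frac{F(y_i)-F(y_w)}{\lambda s}.
$$
The vector $\bar u$ is the mean of $u_{i+1},\dots,u_w$. Since $F(y_{l-1})-F(y_l)\ge\lambda\|u_l\|^2$, we have $a\ge\|\bar u\|^2$ and $a\ge\|u_w\|^2$. Convexity at $y_i$ gives $a\le\langle u_i,\bar u\rangle$, so
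$$\|u_i-\bar u\|^2\le\|u_i\|^2-a\le D.$$
Next, $\langle v,x-y_w\rangle\ge F(x)-F(y_w)\ge\langle u_i,x-y_i\rangle+\lambda sa$. This says $\langle v,p+\bar u\rangle\ge\langle u_i,p\rangle+a$. Therefore
$$
\|v\|^2\ge2\langle v,p+\bar u\rangle-\|p+\bar u\|^2\ge(2a-\|\bar u\|^2)+2\langle u_i-\bar u,p\rangle-\|p\|^2 .
$$
The first term is at least $\|u_w\|^2$, and $\|p\|=d$. ∎

### 3.2 Refining a polygon

The method refines its path about $\log K$ times, so a constant loss in each refinement would damage the exponent. The next lemma gives a loss factor that tends to one.

**Lemma 2.** *Let $N\ge1$ be an integer and $z_j=J_{\lambda/N}^jy_0$. Then $\|z_{Ni}-y_i\|^2\le\lambda^2D$ for $0\le i\le w$. If $1\le s\le w$, every $v\in\partial F(z_{N(w-s)})$ satisfies*
$$
\|u_0\|^2-\|v\|^2\le(1+3/s)D .
$$

*Proof.* Fix $i\ge1$. The convex function $F-\langle u_i,\cdot\rangle$ is minimized at $y_i$. At $y_{i-1}$, and hence on the edge $[y_{i-1},y_i]$, it exceeds its minimum by at most
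$$
\lambda\langle u_{i-1}-u_i,u_i\rangle\le\tfrac\lambda2\big(\|u_{i-1}\|^2-\|u_i\|^2\big)=:\varepsilon_i .
$$
Subdivide the edge by $q_j=y_{i-1}-\frac jN\lambda u_i$. For $1\le j\le N$, let $z=z_{N(i-1)+j}$, let $z^-$ be its predecessor, and let $v'=\frac N\lambda(z^--z)\in\partial F(z)$. The subgradient inequality for $F-\langle u_i,\cdot\rangle$ gives $\langle v'-u_i,q_j-z\rangle\le\varepsilon_i$. Thus
$$
\|z^--q_{j-1}\|^2=\big\|z-q_j+\tfrac\lambda N(v'-u_i)\big\|^2\ge\|z-q_j\|^2-\tfrac{2\lambda}N\varepsilon_i .
$$
Summing over $j$ and over the edges proves the first claim. The second follows from Lemma 1 with $d\le\sqrt D/s$. ∎

At the finest level we pass from proximal steps to prox-grad steps. This happens only once, so a constant loss is harmless.

**Lemma 3.** *If the polygon has step $1/L$ and length $2k$ with $k\ge4$, then*
$$\|G(y_0)\|^2-\|G(T^{k-1}y_0)\|^2\le4D.$$

*Proof.* Let $x_i=T^iy_0$ and $v_0=u_0$. Lemma 4 provides $v_{i+1}\in\partial F(x_{i+1})$ and $e_i$ with
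$$
x_{i+1}=J_1(x_i+e_i),\qquad\|v_{i+1}\|^2+\|e_i\|^2\le\|G(x_i)\|^2\le\|v_i\|^2 .
$$
So $D'=\|u_0\|^2-\|v_k\|^2$ bounds both $\sum_{i<k}\|e_i\|^2$ and the quantity in the statement. Nonexpansiveness gives $\|x_k-y_k\|\le\sum_{i<k}\|e_i\|\le\sqrt{kD'}$. Lemma 1, with $i=s=k$ and $2d\sqrt D\le D+d^2$, yields $D'\le2D+2D'/k$. Hence $D'\le4D$. ∎

## 4 Lower bounds for the third and later stages

### 4.1 Momentum alone does not accelerate the third stage

Let $g=0$. Call a method *continuous* if, for given $x_0$, $L$, and $K$, each $x_{k+1}$ is a continuous function of $\nabla f(x_0),\dots,\nabla f(x_k)$. This covers every fixed-step method $x_{k+1}=x_0-\frac1L\sum_{i\le k}h_{k,i}\nabla f(x_i)$. In particular, it covers the parallel and collinear structures of [10] with any prescribed coefficients.

**Theorem 2.** *For every continuous method on $\mathbb R^{K+2}$, there is an $L$-smooth convex $f$ that has a minimizer and satisfies*
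$$
\min_{0\le k\le K}\|G_2(x_k)\|^2\ge\frac{\|\nabla f(x_0)\|^2}{48(K+1)}>0 .
$$

*Proof.* We place a slight bend just ahead of every iterate. Moving the bends moves the iterates, so we locate them with Brouwer's theorem.

Let $e,e_0,\dots,e_K$ be orthonormal, $\delta^2=\frac1{2(K+1)}$, and $a_k=e+e_k/\delta$. Let $\psi$ have derivative $\psi'(t)=\min\{1,\max\{0,t\}\}$. For $b\in\mathbb R^{K+1}$, define
$$
f_b(x)=-\tfrac12\langle e,x\rangle+\tfrac{\delta^2}2\sum_{k=0}^K\psi(\langle a_k,x\rangle-b_k).
$$
Since $\delta^2\sum_ka_ka_k^\top\preceq\frac32I$, the function $f_b$ is convex and $\frac34$-smooth. With $\theta_k(x)=\psi'(\langle a_k,x\rangle-b_k)\in[0,1]$,
$$
\nabla f_b=-\tfrac12\Big(1-\delta^2\sum_k\theta_k\Big)e+\tfrac\delta2\sum_k\theta_ke_k,\qquad0<\|\nabla f_b\|^2\le\tfrac38 .
$$
The iterates $x_k(b)$ are continuous in $b$. They are also bounded, being continuous functions of uniformly bounded gradients. Hence $b\mapsto(\langle a_k,x_k(b)\rangle)_{k=0}^K$ has a fixed point.

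At this fixed point $\theta_k(x_k)=0$, so
$$\langle a_k,x_k^\oplus\rangle-b_k=-\langle a_k,\nabla f_b(x_k)\rangle\ge\tfrac14.$$
Thus $\theta_k(x_k^\oplus)\ge\frac14$. The $e_k$-coordinate then gives $\|G_2(x_k)\|^2\ge\delta^2/64=\frac1{128(K+1)}$, which implies the bound.

Finally, add $\frac18\operatorname{dist}(\cdot,\mathcal B)^2$, where $\mathcal B$ is a ball containing all $x_k$ and $x_k^\oplus$. The result is $1$-smooth, has a minimizer, and has the same gradients at these points. ∎

For $g=0$, the randomized FISTA-G2 is a mixture of fixed-step methods. Every member of the mixture has worst case $\Omega(1/K)$, yet the mixture achieves $\mathcal O(1/K^2)$ in expectation on each function.

### 4.2 Acceleration saturates at $1/K^6$

**Theorem 3.** *Fix $r\ge2$ and $K\ge1$. There is a dimension in which the following holds. For every deterministic method making $K$ oracle calls, some instance of (P) has a minimizer $x_\star\ne x_0$ and an output $\hat x$ with*
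$$
\|G_r(\hat x)\|^2\ge c_r\max\left\{\frac{\|G(x_0)\|^2}{K^2},\ \frac{L(F(x_0)-F_\star)}{K^4},\ \frac{L^2\|x_0-x_\star\|^2}{K^6}\right\}.
$$
*This holds even if the method knows $g$ completely.*

*Proof outline.* A hard quadratic with strong convexity $\mu\asymp1/K^2$ keeps one block of variables moving by at least a constant per prox-grad step. We use this block as a clock. Its strong convexity lets us switch perturbations of total size $\mu$ on and off in other blocks without losing convexity.

A perturbation of $f$ and a perturbation of $g$ enter $G_r$ with different weights. As a result, $G_r=0$ can encode the equilibrium equations of a two-player game. We choose a game whose equilibria are fixed points of a map for which the method cannot find even a rough fixed point. This leaves $\|G_r\|^2\ge c_r\mu$. ∎

Section C of the appendix contains the full proof.

## 5 Conclusion

We extended FISTA+FISTA-G by a third stage, obtaining the rate $\mathcal O(1/K^6)$ for second and higher differences of the prox-grad sequence, and proved that deterministic methods can do no better. The third stage selects among pieces of a proximal path, and prescribed momentum cannot replace these selections. Its constants are large and unoptimized. Its guarantee is also local: a steady gradient mapping need not be close to its eventual limit.

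Some questions remain. Theorem 3 uses $g\ne0$. For $g=0$, the quadratic of Lemma 6 shows that our rates are optimal for the right-hand side of (1). For $\|G_2\|^2$ relative to the squared distance, however, we only know that the optimal exponent lies between $6$ and $8$. We have not extended Theorem 3 to randomized methods. Nor have we determined whether $1/K^5$ is the best rate of fixed-step methods relative to the squared distance.

## A Preliminary inequalities

**Lemma 4.** *Let $L=1$, $e=\nabla f(Tx)-\nabla f(x)$, and $v=G(x)+e$.*

*(a) $v\in\partial F(Tx)$, $Tx=J_1(x+e)$, and $\|v\|^2+\|e\|^2\le\|G(x)\|^2$.*

*(b) If $u\in\partial F(x)$, then $\|G(x)\|^2+\|u-G(x)\|^2\le\|u\|^2$ and $\|A_\lambda x\|\le\|u\|$.*

*(c) Inequality (1) holds.*

*Proof.* (a) The optimality condition is $G(x)-\nabla f(x)\in\partial g(Tx)$, so $v\in\partial F(Tx)$. Also $x+e=Tx+v$. Cocoercivity of $\nabla f$ gives $\langle e,G(x)\rangle\le-\|e\|^2$, and expanding $\|v\|^2$ gives the inequality.

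(b) Monotonicity of $\partial g$ at $x$ and $Tx$ gives $\langle u-G(x),G(x)\rangle\ge0$. Monotonicity of $\partial F$ at $x$ and $J_\lambda x$ gives $\langle u-A_\lambda x,A_\lambda x\rangle\ge0$. Both claims follow.

(c) We have $\frac12\|G_2(x)\|^2\le\|e\|^2+\|v-G(Tx)\|^2$. Apply (a) at $x$ and (b) at $Tx$. ∎

**Lemma 5.** $\|\hat J_{\lambda,t}(x)-J_\lambda x\|\le2^{-t}\|x-J_\lambda x\|$.

*Proof.* The regularized objective is $\frac1\lambda$-strongly convex, and its smooth part is $(L+\frac1\lambda)$-smooth. By [4, Theorem 4.4], $k$ iterations of FISTA started at distance $d$ from the minimizer leave a gap of at most $2(L+\frac1\lambda)d^2/(k+1)^2$. After one round, the squared distance is therefore at most $4(1+\lambda L)d^2/(k+1)^2\le d^2/4$. ∎

## B Omitted proofs of Section 2

*Proof of Theorem 1.* Level $j$ evaluates $\hat J$ at $\mathcal O(4^j)$ points, each at a cost of $\mathcal O((j+1)8^{m-j})$ calls. The final run costs $\mathcal O(4^m)$. The total is $\mathcal O(8^m)$, so maximality of $m$ gives $K\le C8^m$. If no $m$ fits, then $K\le C$ and $x_0$ satisfies the bound.

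Define $B=\|G(x_0)\|$ and
$$
B_j=\|A_{\lambda_j}p_j\|,\qquad D_j=B_j^2-\|A_{\lambda_j}J_{\lambda_j}^{w_j}p_j\|^2,\qquad\varepsilon_j=2^{-5j-10}.
$$
Then $D_j$ is the drop of the polygon of length $w_j$ with $y_i=J_{\lambda_j}^{i+1}p_j$ and $u_i=A_{\lambda_j}J^i_{\lambda_j}p_j$. Lemma 4(a,b) gives $B_0\le B$, so $D_0\le B^2$.

**Exact steps.** Fix $j<m$, and write $\lambda=\lambda_{j+1}$ and $w=w_{j+1}$. Let
$$\bar z_0=J_{\lambda_j}p_j,\qquad\bar z_{i+1}=J_\lambda\bar z_i,\qquad v_i=A_\lambda\bar z_i\in\partial F(\bar z_{i+1}).$$
The norms $\|v_i\|$ are nonincreasing and at most $B_j$. Since $16w+1\le64(w_j-2^j)$, Lemma 2 with $N=64$ and $s=2^j$ gives
$$
\sum_{l=0}^{15}\big(\|v_{lw}\|^2-\|v_{(l+1)w}\|^2\big)\le(1+3\cdot2^{-j})D_j.\tag{3}
$$

**Inexact steps.** Let $\eta=2^{-t_j}$ and $a_i=\|z_i-\bar z_i\|$. Lemma 5 and the nonexpansiveness of $J_\lambda$ and $I-J_\lambda$ give
$$
a_0\le64\eta\lambda B_j,\qquad a_{i+1}\le a_i+\eta(\lambda B_j+a_i).
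$$
Hence $a_i\le((1+\eta)^{64+i}-1)\lambda B_j$. For $i\le16w+1$ we have $64+i\le2^{2j+8}$, so $a_i\le\varepsilon_j\lambda B_j$.

Consequently, $(z_i-z_{i+1})/\lambda$ is within $2\varepsilon_jB_j$ of $v_i$, and their squared norms differ by at most $5\varepsilon_jB_j^2$. The selected term of (3) thus exceeds the smallest term by at most $20\varepsilon_jB_j^2$. Since $A_\lambda J_\lambda^i$ is $\frac1\lambda$-Lipschitz, $D_{j+1}$ differs from the selected term by at most $6\varepsilon_jB_j^2$. For the same reason, $B_{j+1}\le(1+\varepsilon_j)B_j$.

It follows that $B_j^2\le2B^2$ for all $j$, and
$$
16^{j+1}D_{j+1}\le(1+3\cdot2^{-j})16^jD_j+26\cdot16^{j+1}\varepsilon_jB_j^2\le(1+3\cdot2^{-j})16^jD_j+2^{-j}B^2 .
$$
Since $\prod_j(1+3\cdot2^{-j})\le e^6$, we obtain $D_m\le3e^6\,16^{-m}B^2$.

**Final run.** Here $\lambda_m=1$ and $k=w_m/2\ge5$. We have $\|\hat y-J_1p_m\|\le\varepsilon_mB_m$, and each $G\circ T^i$ is $2$-Lipschitz. Lemma 3 gives
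$$
\|G(\hat y)\|^2-\|G(T^{k-1}\hat y)\|^2\le4D_m+10\varepsilon_mB_m^2\le C16^{-m}B^2.\tag{4}
$$
The left-hand side is a sum of $k-1\ge4^m/2$ one-step drops. The smallest is at most $C64^{-m}B^2\le CB^2/K^2$. With random selections, the minima in (3) and (4) become means, and the same estimates hold in conditional expectation.

**Higher differences.** The definition of $G_r$, together with (1) and (4), gives
$$
\sum_{i=0}^{k-r}\|G_r(T^i\hat y)\|^2\le4^{r-2}\sum_{i=0}^{k-2}\|G_2(T^i\hat y)\|^2\le C_r16^{-m}B^2 .
$$
If $k\ge2r$, select the smallest term on the left. Otherwise $K\le C_r$, and we return $x_0$, for which $\|G_r(x_0)\|\le2^{r-1}B$. ∎

## C Omitted proofs of Section 4

Theorem 3 is assembled from four lemmas. In the first two, an *adversary* answers adaptive queries so that all answers are consistent with one final function. Derivatives are measured in operator norm.

### C.1 A hard quadratic

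**Lemma 6.** *Let $N\ge1$ and $\mu=1/(64N^2)$. An adversary can answer $N$ value and gradient queries with a quadratic $q$ on $\mathbb R^{2N+1}$ such that $2\mu I\preceq\nabla^2q\preceq\frac12I$, $\|\nabla q(0)\|=20$, and $\|\nabla q\|\ge10$ at every query.*

*Proof.* Let $\lambda_0,\dots,\lambda_N$ be the extremal points of the degree-$N$ Chebyshev polynomial of $[2\mu,\frac12]$, with Lagrange polynomials $\ell_i$. The signs of $\ell_i(0)$ alternate, so $Z=\sum_i|\ell_i(0)|$ is the absolute value of that Chebyshev polynomial at $0$. Thus
$$Z\le\Big(\frac{1+2\sqrt\mu}{1-2\sqrt\mu}\Big)^N\le e^{2/3}<2.$$
Put $\pi_i=|\ell_i(0)|/Z$. Every polynomial $p$ of degree at most $N$ with $p(0)=1$ satisfies
$$\sum_i\pi_ip(\lambda_i)^2\ge\Big(\sum_i\pi_i|p(\lambda_i)|\Big)^2\ge\tfrac14.$$
In the Lanczos basis generated by $(\sqrt{\pi_i})_i$, the matrix $\operatorname{diag}(\lambda_i)$ becomes a tridiagonal matrix $S$. The last inequality says that $\|Su-20e_1\|\ge10$ for $u\in\operatorname{span}(e_1,\dots,e_N)$.

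For $W$ with orthonormal columns $w_1,\dots,w_{N+1}$, set
$$
q(y)=\tfrac12\langle W^\top y,(S-2\mu I)W^\top y\rangle-20\langle w_1,y\rangle+\mu\|y\|^2 .
$$
Fix $w_1$. On receiving query $y_k$, choose $w_{k+1}$ orthogonal to the earlier columns and to $y_1,\dots,y_k$. Then $W^\top y_k\in\operatorname{span}(e_1,\dots,e_k)$, so the answer depends only on $w_1,\dots,w_{k+1}$. Finally, $W^\top\nabla q(y_k)=SW^\top y_k-20e_1$. ∎

### C.2 A map with hidden fixed points

**Lemma 7.** *There is a universal $\varepsilon_0>0$ with the following property. For all $N,M$, there is a $d$ such that an adversary can answer $N$ batches of $M$ queries for $(\Phi,D\Phi)$ with a smooth map $\Phi:\mathbb R^d\to\mathbb R^d$ satisfying*
$$
\|\Phi\|\le4,\qquad\|D\Phi\|\le C,\qquad\|D^2\Phi\|\le C,
$$
*and $\|p-\Phi(p)\|\ge\varepsilon_0$ at every query $p$.*

*Proof.* **The curve.** Take orthonormal $e_1,\dots,e_{5N+10}$. Consider the path that equals $te_1$ for $t\le1$ and moves linearly from $e_i$ to $e_{i+1}$ on $[i,i+1]$. Let $\Gamma(t)$, $t\le5N+8$, be its convolution with an even mollifier that is positive exactly on $(-\frac14,\frac14)$. The derivatives of $\Gamma$ have universal bounds, and:

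- $\Gamma(t)=te_1$ for $t\le\frac34$, and $\|\Gamma(t)\|\le1$ for $t\ge0$.
- $\sum_ii\langle e_i,\Gamma(t)\rangle=t$ for all $t$.
- For $t\ge2$, $\Gamma(t)$ is a convex combination of the $e_i$ with $|i-t|<2$, so $\|\Gamma(t)\|\ge\frac12$. In this range, increasing $t$ by one shifts the indices by one.

These properties imply $\|\Gamma(t)-\Gamma(s)\|\ge C^{-1}\min\{1,t-s\}$ for $s<t$. Indeed, if $t<3$ or $t-s\le4$, then after a shift only $e_1,\dots,e_9$ are involved, and the second property applies. Otherwise the two points are orthogonal.

Hence, for $p$ within a small universal distance of the curve, all nearby curve points have parameters in one short interval, on which $\|p-\Gamma(t)\|^2$ is strongly convex. The nearest parameter $t=t(p)$ is therefore unique. Away from the far endpoint, the implicit function theorem gives universal bounds on its first two derivatives. Write $\nu=\Gamma'/\|\Gamma'\|$ and $n=p-\Gamma(t)$, so that $n\perp\nu(t)$.

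**The map.** Fix smooth functions $a,b,\kappa$ as follows.

- $a(t)=t$ for $t\le\frac12$, $a(t)\in[\frac12,1]$ for $t\ge\frac12$, and $a(t)=1$ for $t\ge2$.
- $0\le b\le1$, with $b(t)=0$ for $t\le-1$ and $b(t)=1$ for $t\ge-\frac12$.
- $0\le\kappa\le1$, with $\kappa=1$ on $[0,\frac12]$ and $\kappa=0$ on $[1,\infty)$.

For $t\ge\frac12$, the last nonzero coordinate of $\Gamma(t)$ is positive and has nonnegative derivative. So the segment $[\Gamma(t),a(t)\nu(t)]$ avoids the origin. By compactness and shift invariance, its distance from the origin is at least a universal $c_0>0$.

Fix a universal $\rho\le\min\{c_0/2,1/4\}$ small enough that the preceding facts about $t(p)$ hold within distance $2\rho$ of the curve. Within distance $\rho$, set
$$
\Phi(p)=\kappa(\|n\|/\rho)\big(\Gamma(t)-a(t)\nu(t)\big)+2\kappa(2\|n\|/\rho)\,b(t)\nu(t),
$$
and set $\Phi=0$ elsewhere. Multiply this by a smooth cutoff in $t$ that equals $1$ for $t\le5N+3$ and $0$ for $t\ge5N+4$. The first term vanishes for $t\le\frac12$, so the bounds on $\Phi$ and its derivatives hold.

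Outside the part of the tube with $t>5N+3$, we claim $\|p-\Phi(p)\|\ge\varepsilon_0:=\rho/4$. There are three cases.

1. Outside the tube, $\Phi(p)=0$, and $\|p\|\ge\rho$ because $\Gamma(0)=0$.
2. If $\rho/2\le\|n\|<\rho$, then $p-\Phi(p)$ is $n$ plus a point of $[\Gamma,a\nu]$. For $t\ge\frac12$, its norm is at least $c_0-\rho\ge\rho$. For $t\le\frac12$, it equals $p$, whose norm is at least $\rho/2$.
3. If $\|n\|<\rho/2$, then $p-\Phi(p)=n+(a-2\kappa(2\|n\|/\rho)b)\nu$ is an orthogonal sum. Either $\|n\|\ge\rho/4$, or the coefficient of $\nu$ is $a-2b\le-\frac12$.

**The adversary.** Let $d=5N+10+NM$ and fix $e_1,\dots,e_5$. On receiving batch $k$, choose $e_{5k+1},\dots,e_{5k+5}$ orthogonal to the earlier vectors and to all queries so far. Choose the last five vectors in the same way at the end.

A query in batch $k$ is orthogonal to $\Gamma(t)$ for $t\ge5k+2$, and hence at distance at least $\frac12$ from these points. Near that query, $\Phi$ therefore depends only on vectors already chosen, and the cutoff is inactive. ∎

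### C.3 Encoding the map in a difference

**Lemma 8.** *Fix $r\ge2$. There are $c\in(0,\frac15]$ and $\varepsilon_r>0$, depending only on $r$, with the following property. Let $\gamma=c^{3/4}$, and let $\Lambda=\operatorname{diag}(cI,\frac12I)$ act on pairs $(\xi,\eta)\in\mathbb R^d\times\mathbb R^d$. For $\Phi$ as in Lemma 7, there are smooth functions $P,Q$ such that:*

*(a) Each $W\in\{P,Q\}$ satisfies $|W|\le1$, $\|\nabla W\|\le1$, and $-\frac14\Lambda\preceq\nabla^2W\preceq\frac14\Lambda$.*

*(b) $Q$ does not depend on $\Phi$. The values of $P$ and $\nabla P$ at $(\xi,\eta)$ are determined by $\Phi$ and $D\Phi$ at $\eta/\gamma$.*

*(c) Suppose that*
$$
(I+\Lambda)\zeta_{i+1}+\alpha_{i+1}\nabla Q(\zeta_{i+1})=(I-\Lambda)\zeta_i-\alpha_i\nabla P(\zeta_i),\qquad0\le i<r,\tag{5}
$$
*where $\alpha_1=1$ and all other $\alpha_i$ vanish. If $\zeta_1=(\xi,\eta)$ satisfies $\|\eta/\gamma-\Phi(\eta/\gamma)\|\ge\varepsilon_0$, then $R=\sum_{i=0}^r(-1)^i\binom ri\zeta_i$ has norm at least $\varepsilon_r$.*

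*Proof.* Consider a block on which $\Lambda=aI$, and put $\tau=\frac{1-a}{1+a}$. With gradients evaluated at $\zeta_1$, equation (5) gives on this block
$$
\zeta_0=\tau^{-1}\zeta_1+\frac{\nabla Q}{1-a},\qquad\zeta_i=\tau^{i-1}\zeta_1-\frac{\tau^{i-2}\nabla P}{1+a}\quad(i\ge2).
$$
Summing with binomial coefficients yields
$$
(1-a)R=s\zeta_1+\nabla Q-h\nabla P,\qquad s=(1+a)(1-\tau)^r,\qquad h=\sum_{i=1}^{r-1}\big(1-(1-\tau)^i\big).\tag{6}
$$
Write $s_1,h_1$ for these constants on the $\xi$-block, where $\tau\ge\frac23$. Write $s_2,h_2$ for those on the $\eta$-block, where $\tau=\frac13$. Then
$$0<s_1\le4c^2,\qquad s_2=(2/3)^{r-1},\qquad \tfrac13\le h_2\le h_1-\tfrac13\le r.$$

Let $\sigma$ be a smooth radial map of $\mathbb R^d$ that is the identity on the ball of radius $5$, has $\|D\sigma\|\le1$, and has $\sigma$ and $D^2\sigma$ universally bounded. Define
$$
U=\gamma\sqrt c\,\langle\sigma(\eta/\sqrt c),\sigma(\xi)\rangle,\qquad V=\langle\sigma(\xi),\Phi(\eta/\gamma)\rangle,
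$$
$$
\beta=\frac{s_2}{h_1-h_2},\qquad P=-\beta U+\frac{s_1}{h_1}V,\qquad Q=-\beta h_1U .
$$
Property (b) is immediate. In the variables $(\sqrt c\,\xi,\eta)$, the Hessian of $U$ has norm at most $Cc^{1/4}$, and that of $s_1V$ has norm at most $Cc^{1/2}$. In the original variables, the values and gradients of both are at most $C\gamma$. So (a) holds for small $c$.

By (6), the two blocks of $R$ satisfy
$$
(1-c)R_\xi=s_1(\xi-\nabla_\xi V),\qquad\tfrac12R_\eta=s_2(\eta-\nabla_\eta U)-\frac{h_2s_1}{h_1}\nabla_\eta V .
$$
Suppose $\|R\|<\varepsilon_r:=s_1\sqrt c$. The first equation gives $\|\xi-\nabla_\xi V\|\le\sqrt c$. Since $\|\nabla_\xi V\|\le4$, we get $\|\xi\|\le5$, and therefore $\nabla_\xi V=\Phi(\eta/\gamma)$.

Since $\|\nabla_\eta V\|\le C/\gamma$, the second equation gives
$$\|\eta-\nabla_\eta U\|\le C_rc^2/\gamma=C_r\sqrt c\,\gamma.$$
Also $\|\nabla_\eta U\|\le5\gamma$. For small $c$, this forces $\|\eta\|\le\sqrt c$, and therefore $\nabla_\eta U=\gamma\xi$.

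Combining the two estimates gives $\|\eta/\gamma-\Phi(\eta/\gamma)\|\le C_r\sqrt c$. For small $c$, this is less than $\varepsilon_0$, which proves (c). ∎

### C.4 Clocks

**Lemma 9.** *For $r\ge2$, $n\ge1$, and $\varrho\ge1$, there are finitely many smooth functions $\chi_1,\dots,\chi_M:\mathbb R^n\to[0,1]$ such that:*

*(a) For all $y,h$,*
$$\frac1M\sum_j\big(\langle\nabla\chi_j(y),h\rangle^2+|\langle h,\nabla^2\chi_j(y)h\rangle|\big)\le C_r\|h\|^2.$$

*(b) Suppose $y_0,\dots,y_r$ satisfy $1\le\|y_i-y_1\|\le\varrho$ for $i\ne1$. Then at least $M/(200r)$ indices $j$ have $\chi_j(y_1)=1$ and $\chi_j(y_i)=0$ for all $i\ne1$.*

*Proof.* Let $\ell=100r$. Take smooth $1$-periodic functions $\chi,\psi$ with values in $[0,1]$. Let $\chi$ equal $1$ within distance $1/\ell$ of $\mathbb Z$ and $0$ beyond distance $2/\ell$. Let $\psi$ equal $1$ within distance $3/\ell$ and $0$ beyond distance $4/\ell$.

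For a standard Gaussian $\omega$ and $\|v\|\ge1$, the variable $\langle\omega,v\rangle$ modulo $1$ has density at most $2$. So $\mathbb E\psi(\langle\omega,v\rangle)\le16/\ell<\frac1{2r}$. Apply the uniform law of large numbers on the compact set $1\le\|v\|\le\varrho$. It gives $\omega_1,\dots,\omega_{M'}$ such that, for all $v$ in this set,
$$
\frac1{M'}\sum_i\psi(\langle\omega_i,v\rangle)\le\frac1{2r},\qquad\frac1{M'}\sum_i\omega_i\omega_i^\top\preceq2I.
$$
Use the $M=\ell M'$ functions $\chi(\langle\omega_i,y\rangle+k/\ell)$ with $0\le k<\ell$. The matrix inequality gives (a).

For (b), a union bound shows that at least half of the sampled $\omega$ place all $r$ numbers $\langle\omega,y_i-y_1\rangle$, $i\ne1$, farther than $3/\ell$ from $\mathbb Z$. For each such $\omega$, choose $k$ so that $\langle\omega,y_1\rangle+k/\ell$ is within $1/\ell$ of $\mathbb Z$. ∎

### C.5 Proof of Theorem 3

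Translate so that $x_0=0$. Put $N=K+2$, $\mu=1/(64N^2)$, and $\varrho=3r\mu^{1-r}$. Take $\chi_1,\dots,\chi_M$ on $\mathbb R^{2N+1}$ from Lemma 9, then $d$ from Lemma 7, and then $c,\Lambda,P,Q$ from Lemma 8. Define $\delta>0$ by $M\delta^2=\theta\mu$, where $\theta>0$ is a sufficiently small constant depending only on $r$.

**The instance.** For $x=(y,z_1,\dots,z_M)$ with $z_j\in\mathbb R^{2d}$, set
$$
\begin{aligned}
f(x)&=q(y)-\tfrac\mu2\|y\|^2+\tfrac12\sum_j\langle z_j,\Lambda z_j\rangle+E_P(x),\\
g(x)&=\tfrac\mu2\|y\|^2+\tfrac12\sum_j\langle z_j,\Lambda z_j\rangle+E_Q(x),\\
E_W(x)&=\delta^2\sum_j\chi_j(y)\,W(z_j/\delta)\qquad\text{for }W\in\{P,Q\}.
\end{aligned}
$$
The second derivative of $E_W$ in the direction $(h,k_1,\dots,k_M)$ is
$$
\sum_j\Big(\delta^2\langle h,\nabla^2\chi_jh\rangle W+2\delta\langle\nabla\chi_j,h\rangle\langle\nabla W,k_j\rangle+\chi_j\langle k_j,\nabla^2Wk_j\rangle\Big).
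$$
The middle term is at most $\frac4c\delta^2\langle\nabla\chi_j,h\rangle^2+\frac c4\|k_j\|^2$ in absolute value. By Lemmas 8(a) and 9(a), the whole sum is therefore at most
$$
C_r\theta\mu\|h\|^2+\tfrac12\sum_j\langle k_j,\Lambda k_j\rangle
$$
in absolute value. Once $C_r\theta\le\frac12$, both $f$ and $g$ are convex, $f$ is $1$-smooth, and $F$ is $c\mu$-strongly convex.

The same lemmas give $\|\nabla_yE_W\|\le C_r\theta\mu$ and $\|\nabla_zE_W\|\le\sqrt{\theta\mu}$. Hence $16\le\|\nabla F(0)\|\le24$ for small $\theta$. It follows that $x_\star\ne0$ and
$$
\|G(0)\|^2\le C,\qquad F(0)-F_\star\le C_r/\mu,\qquad\|x_\star\|^2\le C_r/\mu^2.\tag{7}
$$

**The oracle.** The function $g$ involves neither $q$ nor $\Phi$, so it can be disclosed in advance. A query to $f$ requires one query to $q$ and one batch of $M$ queries to $\Phi$. Answer them using the adversaries of Lemmas 6 and 7. When the method stops, make two further queries, at $\hat x$ and $T\hat x$. This fixes the instance.

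By (7), it remains to show $\|G_r(\hat x)\|^2\ge c_r\mu$. We may assume $\|G_r(\hat x)\|\le1$.

**The $y$-block.** Let $y_i$ be the $y$-block of $T^i\hat x$, and let $d_i=y_i-y_{i+1}$. The prox-grad optimality condition gives
$$\|(1+\mu)d_i-\nabla q(y_i)\|\le C_r\theta\mu.$$
Since $y_0$ was queried, $\|\nabla q(y_0)\|\ge10$, and so $\|d_0\|\ge4$. The matrix $H=\nabla^2q/(1+\mu)$ satisfies $\mu I\preceq H\preceq\frac12I$, and induction gives
$$
\|d_i-(I-H)^id_0\|\le C_r\theta\mu\qquad\text{for }0\le i<r.
$$
For small $\theta$, the $y$-block of $G_r(\hat x)$ is thus within distance $1$ of $H^{r-1}d_0$. This forces $\|d_0\|\le2\mu^{1-r}$.

Likewise, for $2\le i\le r$, the vector $y_1-y_i$ is within distance $1$ of $\sum_{l=1}^{i-1}(I-H)^ld_0$. The norm of this sum lies between $\frac12\|d_0\|$ and $r\|d_0\|$. Together with $y_0-y_1=d_0$, this gives
$$
1\le\|y_i-y_1\|\le\varrho\qquad\text{for }i\in\{0,2,3,\dots,r\}.
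$$

**The $z$-blocks.** Fix $j$, and let $\delta\zeta_i$ be the $z_j$-block of $T^i\hat x$. The prox-grad optimality condition on this block is exactly (5), with $\alpha_i=\chi_j(y_i)$. By Lemma 9(b), at least $M/(200r)$ indices $j$ have $\alpha_1=1$ and all other $\alpha_i=0$.

For each such index, write $\zeta_1=(\xi,\eta)$. The point $\eta/\gamma$ belongs to the batch queried at $T\hat x$, so $\|\eta/\gamma-\Phi(\eta/\gamma)\|\ge\varepsilon_0$. By Lemma 8(c), this block of $G_r(\hat x)$ has norm at least $\delta\varepsilon_r$. Summing over these indices gives
$$
\|G_r(\hat x)\|^2\ge\frac{M}{200r}\,\delta^2\varepsilon_r^2=\frac{\theta\varepsilon_r^2}{200r}\,\mu .
$$
Since $\mu\ge1/(576K^2)$, this and (7) prove the theorem. ∎
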